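\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\title{Beyond Hybrid Copula Estimators:\\ The Pointwise Minimax Rate with Additional Marginal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{^\leftarrow}
\newcommand{\1}{\mathds{1}}
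\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\hyb}{\mathrm{hyb}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\PP}{P}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\maketitle

\begin{abstract}
A $p$-variate distribution with continuous margins is observed through $n$ independent complete observations and, for each variable, an independent additional sample of size $m$. Its copula is to be estimated at a given point. For all $n$, $m$ and $p$, we determine up to universal constants the minimax mean absolute error over all such distributions, at the least favourable point. It is the minimum of $1$ and $n^{-1/2}+p/\sqrt{(n+m)L}$, where $L=\log(e+\min\{n,pm/(n+m)\})$. Hybrid estimators, which compose the joint empirical distribution function with quantile estimators computed variable by variable, attain this rate with $L$ replaced by $1$, and no choice of the quantile estimators does better. The largest possible gain over them is therefore of exact order $\sqrt{\log p}$.
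\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a distribution function $H$ on $\reals^p$ whose margins $F_1,\ldots,F_p$ are continuous, and write $C$ for its copula. \citet{segers:2015} studied the \emph{hybrid copula estimators}
\begin{equation}
\label{eq:hybrid}
  \hat{C}_n(\vc{u})=\hat{H}_n\bigl(\hat{F}_1\inv(u_1),\ldots,\hat{F}_p\inv(u_p)\bigr),
  \qquad \vc{u}\in[0,1]^p,
\end{equation}
where $G\inv(u)=\inf\{x:G(x)\ge u\}$ and where the marginal estimators $\hat{F}_j$ may use information that the joint estimator $\hat{H}_n$ does not. One of his motivating cases is that of additional samples on single variables. For a fixed copula with continuous partial derivatives, he obtained a functional central limit theorem. He also noted that more information on the margins need not lower the asymptotic variance of \eqref{eq:hybrid}. This leaves open how much the additional samples are worth, and whether an estimator of the form \eqref{eq:hybrid} can make full use of them.

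We answer both questions for the worst-case mean absolute error at a point. Suppose that there are $n$ complete observations and, for each variable, an independent additional sample of size $m$. Put
\begin{equation}
\label{eq:NbL}
  N=n+m,\qquad b=\min\{n,\,pm/N\},\qquad L=\log(e+b).
\end{equation}
The following holds at the centre of the unit cube, which is a least favourable point up to constants.
\begin{itemize}
\item
The minimax risk is of order $\min\{1,n^{-1/2}+p/\sqrt{NL}\}$ (Theorem~\ref{thm:minimax}). No relation between $n$, $m$ and $p$ is assumed.
\item
If $\hat{H}_n$ is the empirical distribution function and each $\hat{F}_j$ is computed from the observations on variable $j$, in any way whatever, then the best worst-case risk of \eqref{eq:hybrid} is of order $\min\{1,n^{-1/2}+p/\sqrt{N}\}$ (Theorem~\ref{thm:hybrid}).
\item
In particular, for $n=p^2$ and $m=\lceil p^{3/2}\rceil$, the minimax risk tends to zero as $p\to\infty$. The worst-case risk of every such hybrid estimator stays bounded away from zero, and so does that of every estimator based on the complete observations alone (Example~\ref{ex:few}).
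\end{itemize}
The loss has a simple source. A copula can bend sharply in each of the $p$ directions, and then $p$ quantile errors of order $N^{-1/2}$ turn into biases of the same sign. Part of this bias can be removed at the cost of a larger variance. The cost is affordable because the additional samples, being independent across variables, can be used to decorrelate the marginal errors.

The closest earlier work on additional marginal information is in fixed dimension. \citet{genest:segers:2010} showed that plugging in known margins can increase the asymptotic variance. Efficient estimators of linear functionals of $H$ were found by \citet{brw:1991} for known margins and by \citet{berrett:2024} for general incomplete samples; see also \citet{kim:2026} for a method based on optimal transport. \citet{bucher:pakzad:2024} let the dimension grow, but they study the margins of fixed order of the empirical copula, under second-order smoothness. These results do not give the dependence of the risk on $p$ for the full copula.

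Logarithmic gains over plug-in estimators are known for nonsmooth \emph{additive} functionals \citep{lns:1999,cai:low:2011,jiao:2015,wu:yang:2016}. From that work we take three ideas: moment-matching priors, screening by a pilot sample, and unbiased estimation of an approximating polynomial. Here the functional is not additive, it is itself unknown, and the marginal errors have an unknown correlation. The Lipschitz property of copulas is not enough either, since plug-in estimators are already rate optimal over the class of Euclidean Lipschitz functionals \citep[Propositions~2.1 and~2.2]{koltchinskii:li:2023}.

Our main tool is a polynomial approximation of the indicator of an orthant, with an error that is a sum of one-dimensional terms and with constants free of the dimension (Lemma~\ref{lem:approx}). Its construction adapts the product of two reflections used in quantum query algorithms by \citet{reichardt:2009} and \citet[Section~4.1]{lee:2011}. The treatment of coordinates at unequal distances from the boundary was suggested by the variable-time search of \citet{ambainis:2010}. That quantum algorithms yield polynomials goes back to \citet{beals:2001}; see \citet{wang:2026} for a different use of quantum arguments in functional estimation. Our proof needs only elementary Hilbert space geometry.

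Section~\ref{sec:main} states the two theorems. Section~\ref{sec:examples} specializes them to several ranges of $m$. The optimal estimator and the proofs are in Section~\ref{sec:proofs}.

We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The symbol $\norm{\cdot}$ denotes a Hilbert space norm or an operator norm, $\norm{\cdot}_F$ the Frobenius norm, and $\norm{\cdot}_\infty$ the supremum norm. The positive semidefinite order is $\preceq$, and $\TV$ is the total variation distance, with values in $[0,1]$. Inequalities between vectors are componentwise.

\section{Main results}
\label{sec:main}

The first condition describes the data. The second one describes the hybrid estimators that we compare with the optimum.

\begin{condition}
\label{cond:data}
Let $n\ge1$, $m\ge0$ and $p\ge2$. The data consist of vectors $\vc{X}_1,\ldots,\vc{X}_n$ with distribution function $H$ and, for each $j\in\{1,\ldots,p\}$, variables $Z_{1,j},\ldots,Z_{m,j}$ with distribution function $F_j$. These $n+mp$ random elements are independent.
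\end{condition}

\begin{condition}
\label{cond:hybrid}
In \eqref{eq:hybrid}, $\hat{H}_n$ is the empirical distribution function of $\vc{X}_1,\ldots,\vc{X}_n$, and $\hat{F}_j\inv(u_j)$ is a measurable function of $(X_{1,j},\ldots,X_{n,j},Z_{1,j},\ldots,Z_{m,j})$ with values in $[-\infty,\infty]$. This function may depend on $n$, $m$, $p$, $j$ and $u_j$.
\end{condition}

Let $\Hc$ be the set of $p$-variate distribution functions with continuous margins. Let $\Hc_0$ be the subset of those with a positive, infinitely differentiable density and a copula for which each $\partial C/\partial u_j$ exists and is continuous on $\{\vc{u}\in[0,1]^p:0<u_j<1\}$. The last requirement is the smoothness condition of \citet{segers:2015}. The upper bounds below hold on $\Hc$, and the lower bounds hold already on $\Hc_0$. Put $\vc{u}_*=(1/2,\ldots,1/2)$, so that $C(\vc{u}_*)$ is the probability that all variables fall below their medians. With $N$ and $L$ as in \eqref{eq:NbL}, define
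\[
  \rho=\min\Bigl\{1,\;\frac{1}{\sqrt{n}}+\frac{p}{\sqrt{NL}}\Bigr\},
  \qquad
  \rho_\hyb=\min\Bigl\{1,\;\frac{1}{\sqrt{n}}+\frac{p}{\sqrt{N}}\Bigr\}.
\]

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Assume Condition~\ref{cond:data}.
\begin{enumerate}[(a)]
\item
For every $\vc{u}\in[0,1]^p$ there is an estimator $\tilde{C}_n(\vc{u})$ such that
\[
  \sup_{H\in\Hc}\E\abs{\tilde{C}_n(\vc{u})-C(\vc{u})}\lesssim\rho.
\]
\item
Every estimator $\hat{c}$ satisfies
\[
  \sup_{H\in\Hc_0}\E\abs{\hat{c}-C(\vc{u}_*)}\gtrsim\rho.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Hybrid rate]
\label{thm:hybrid}
Assume Conditions~\ref{cond:data} and~\ref{cond:hybrid}.
\begin{enumerate}[(a)]
\item
If each $\hat{F}_j$ is the empirical distribution function of the $N$ observations on variable $j$, then, for every $\vc{u}\in[0,1]^p$,
\[
  \sup_{H\in\Hc}\E\abs{\hat{C}_n(\vc{u})-C(\vc{u})}\lesssim\rho_\hyb.
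\]
\item
For every choice of $\hat{F}_1,\ldots,\hat{F}_p$,
\[
  \sup_{H\in\Hc_0}\E\abs{\hat{C}_n(\vc{u}_*)-C(\vc{u}_*)}\gtrsim\rho_\hyb.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The class of hybrid estimators]
Condition~\ref{cond:hybrid} covers empirical, smoothed, parametric and deliberately biased marginal estimators. They need not be consistent. Some restriction is unavoidable, because with an arbitrary $\hat{H}_n$ every $[0,1]$-valued estimator of $C(\vc{u}_*)$ could be written in the form \eqref{eq:hybrid}.
\end{remark}

\begin{remark}[Scope]
The distributions used in the lower bounds depend on $n$, $m$ and $p$, so there is no conflict with the central limit theorem at a fixed copula. The loss is taken at one point at a time, and we claim no gain in the supremum norm. The estimator $\tilde{C}_n$ serves to identify the rate; its constants have not been tuned for practical use.
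\end{remark}

Let $R(n,m,p)$ be the infimum of $\sup_{H\in\Hc}\E\abs{\hat{c}-C(\vc{u}_*)}$ over all estimators $\hat{c}$. Let $R_\hyb(n,m,p)$ be the infimum over the hybrid estimators of Condition~\ref{cond:hybrid}.

\begin{corollary}[Largest possible gain]
\label{cor:gain}
Under Condition~\ref{cond:data}, for all $p\ge2$,
\[
  \sup_{n\ge1,\;m\ge0}\frac{R_\hyb(n,m,p)}{R(n,m,p)}\asymp\sqrt{\log p}.
\]
\end{corollary}

\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Empirical copula]
\label{ex:none}
If $m=0$, then $L=1$ and the estimator in Theorem~\ref{thm:hybrid}(a) is the empirical copula. It attains the minimax rate $\min\{1,p/\sqrt{n}\}$. The rate is unchanged as long as $m\le n/p$, since then $b\le1$.
\end{example}

\begin{example}[Small additional samples]
\label{ex:few}
Let $n\ge p^2$ and $m=\lceil n/\sqrt{p}\rceil$. For large $p$, the additional observations form a vanishing fraction of the data on each variable. Still, $\sqrt{p}/2\le b\le p$, and therefore
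\[
  R(n,m,p)\asymp\frac{p}{\sqrt{n\log p}},
  \qquad
  R_\hyb(n,m,p)\asymp R(n,0,p)\asymp\frac{p}{\sqrt{n}}.
\]
For $n=p^2$, the first risk tends to zero as $p\to\infty$ and the other two do not.
\end{example}

\begin{example}[Paired or unpaired observations]
Suppose that $n\ge p^2$ complete observations are available and that $n$ further values can be recorded for each variable. Recording them jointly leads to the risk $R(2n,0,p)\asymp p/\sqrt{n}$. Recording them on separate units leads to $R(n,n,p)\asymp p/\sqrt{n\log p}$. The law of the unpaired values does not depend on the copula. Nevertheless, in terms of minimax risk, they are worth as much as a complete sample whose size is of order $n\log p$.
\end{example}

\begin{example}[Nearly known margins]
With known margins, the rate is $n^{-1/2}$ in every dimension. Let $n\to\infty$, with $m$ and $p$ depending on $n$. Hybrid estimators reach this rate if and only if $np^2=O(N)$. The minimax risk reaches it if and only if
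\[
  \frac{np^2}{\log(e+\min\{n,p\})}=O(N).
\]
Indeed, $L\le\log(e+\min\{n,p\})$, and the two sides have the same order when $m\ge n$. When $m<n$, the displayed condition forces $p$ to be bounded.
\end{example}

\section{Proofs}
\label{sec:proofs}

We begin with the polynomial behind the estimator. Fix an integer $K\ge1$ and a nonempty finite set $S$. Consider the real Hilbert space
\[
  \mathcal{E}_S=\reals\oplus\bigoplus_{j\in S}\bigl(L^2(0,\infty)\oplus L^2(0,\infty)\bigr).
\]
Let $\phi$ be the element $1$ of the first summand, and call the summand with index $j$ the $j$th block. For $s>0$, define
\[
  g_s(z)=K^{-3/4}z^{1/4}e^{-sz},\qquad h_s(z)=K^{3/4}z^{-1/4}e^{-sz},\qquad z>0.
\]
Direct integration gives, for $r,s>0$,
\begin{equation}
\label{eq:gh}
  \ip{h_r}{g_s}=\frac{1}{r+s},\qquad
  \norm{g_s}^2\le(Ks)^{-3/2},\qquad
  \norm{h_r}^2\le2K^2(Kr)^{-1/2}.
\end{equation}
For $\vc{s}\in(0,\infty)^S$, let $\psi_{\vc{s}}\in\mathcal{E}_S$ have first component $1$ and $j$th block $(g_{s_j},s_jg_{s_j})$. Let $\Lambda$ be the operator that equals the identity on the closed linear span of all $\psi_{\vc{s}}$ and minus the identity on its orthogonal complement. For $\vc{t}\in\reals^S$, let $B(\vc{t})$ fix $\phi$ and act on the $j$th block through the matrix
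\[
  \begin{pmatrix}1&t_j\\ t_j&-1\end{pmatrix},
\]
which is $(1+t_j^2)^{1/2}$ times a reflection. Put $W(\vc{t})=B(\vc{t})\Lambda$ and
\begin{equation}
\label{eq:P}
  P_S(\vc{t}^1,\ldots,\vc{t}^K)=\frac1K\sum_{k=1}^K\ip{\phi}{W(\vc{t}^k)\cdots W(\vc{t}^1)\phi}.
\end{equation}
This is a real polynomial that depends only on $K$ and $S$. It is affine in each of its $K$ vector arguments. Write $\omega(s)=\min\{1,\abs{s}^{-3/2}\}$, an integrable function on $\reals$.

\begin{lemma}
\label{lem:approx}
If $\vc{t}\in\reals^S$ and $K\norm{\vc{t}}_\infty^2\le1$, then
\[
  \bigl|P_S(\vc{t},\ldots,\vc{t})^6-\1(\vc{t}\ge\vc{0})\bigr|
  \lesssim\sum_{j\in S}\omega(Kt_j)+K\norm{\vc{t}}_\infty^2.
\]
\end{lemma}

\begin{proof}
Obtain $B^\circ$ from $B(\vc{t})$ by dividing its action on the $j$th block by $(1+t_j^2)^{1/2}$. The operator $U=B^\circ\Lambda$ is orthogonal. Put
\[
  M=\frac1K\sum_{k=1}^KU^k,\qquad q=\ip{\phi}{M\phi}\in[-1,1].
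\]
Since $\norm{W(\vc{t})-U}\le\norm{\vc{t}}_\infty^2/2$, we have
\[
  \abs{P_S(\vc{t},\ldots,\vc{t})-q}\le(1+\norm{\vc{t}}_\infty^2/2)^K-1\le K\norm{\vc{t}}_\infty^2\le1.
\]
It is thus enough to prove that $\abs{q^6-\1(\vc{t}\ge\vc{0})}\lesssim\sum_j\omega(Kt_j)$. The left-hand side is at most $1$, so we may assume that $K\abs{t_j}\ge1$ for all $j$.

Let $s_j=t_j/\{1+(1+t_j^2)^{1/2}\}$. This number has the sign of $t_j$, and $\abs{t_j}/3\le\abs{s_j}\le1$. The matrix of $B^\circ$ on the $j$th block has eigenvectors $(1,s_j)$ and $(-s_j,1)$, with eigenvalues $1$ and $-1$, respectively.

Suppose first that all $t_j$ are positive. Both $B^\circ$ and $\Lambda$ fix $\psi_{\vc{s}}$, and hence so do $M$ and its adjoint. Let $\zeta$ be the component of $\phi$ orthogonal to $\psi_{\vc{s}}$. Then
\[
  q=1-\norm{\zeta}^2+\ip{\zeta}{M\zeta}\ge1-2\norm{\zeta}^2.
\]
As $\norm{\zeta}\le\norm{\phi-\psi_{\vc{s}}}$, it follows from \eqref{eq:gh} that
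\[
  0\le1-q^6\le6(1-q)\le12\sum_{j\in S}(1+s_j^2)\norm{g_{s_j}}^2\lesssim\sum_{j\in S}(Kt_j)^{-3/2}.
\]

Suppose next that $t_j<0$ for some $j$, and put $r=-s_j$. Let $\chi$ have $j$th block $(rh_r,h_r)$ and be zero elsewhere, so that $B^\circ\chi=-\chi$. For every $\vc{s}'\in(0,\infty)^S$,
\[
  \ip{\chi}{\psi_{\vc{s}'}}=(r+s_j')\ip{h_r}{g_{s_j'}}=1=\ip{\phi}{\psi_{\vc{s}'}}.
\]
The vector $y=\phi-\chi$ therefore satisfies $\Lambda y=-y$, and so $Uy=-\phi-\chi=y-2\phi$. The sum defining $M\phi$ now telescopes to $(Uy-U^{K+1}y)/(2K)$. By \eqref{eq:gh},
\[
  q^2\le\frac{\norm{y}^2}{K^2}=\frac{1+(1+r^2)\norm{h_r}^2}{K^2}\lesssim(K\abs{t_j})^{-1/2}.
\]
Taking the third power finishes the proof.
\end{proof}

A polynomial that is affine in each argument can be estimated without bias by inserting independent unbiased estimators, as in \citet{koltchinskii:li:2023}. The product form of \eqref{eq:P} gives moment bounds that do not involve the size of $S$.

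\begin{lemma}
\label{lem:moments}
Let $(\vc{\alpha},\vc{\beta})$ be a random element of $\reals^S\times\reals^{S'}$, and suppose that $\E\alpha_j^2\le v$ and $\E\beta_l^2\le v$ for all $j\in S$ and $l\in S'$. Take independent copies $(\vc{\alpha}^{r,k},\vc{\beta}^{r,k})$, for $1\le r\le6$ and $1\le k\le K$, and put
\[
  T=\prod_{r=1}^6P_S(\vc{\alpha}^{r,1},\ldots,\vc{\alpha}^{r,K}),\qquad
  T'=\prod_{r=1}^6P_{S'}(\vc{\beta}^{r,1},\ldots,\vc{\beta}^{r,K}).
\]
Then $\E T=P_S(\E\vc{\alpha},\ldots,\E\vc{\alpha})^6$, $\E T^2\le e^{6Kv}$, and
\[
  \abs{\cov(T,T')}\le6Ke^{7Kv}\max_{j\in S,\,l\in S'}\abs{\cov(\alpha_j,\beta_l)}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the factors of $T$ and $T'$ with $r=1$. The formula for $\E T$ follows from independence. For fixed $f\in\mathcal{E}_S$ with first component $f_0$ and blocks $f_j$,
\[
  \E\norm{B(\vc{\alpha})f}^2=f_0^2+\sum_{j\in S}(1+\E\alpha_j^2)\norm{f_j}^2\le(1+v)\norm{f}^2.
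\]
Iteration and Jensen's inequality give $\E P^2\le e^{Kv}$, and likewise for $P'$. Hence $\E T^2\le e^{6Kv}$.

Mark the objects belonging to $S'$ by a prime, and let $c=\max_{j,l}\abs{\cov(\alpha_j,\beta_l)}\le v$. The operators $\bar{W}=W(\E\vc{\alpha})$ and $\bar{W}'=W'(\E\vc{\beta})$ have norm at most $(1+v)^{1/2}$. We have $B(\vc{t})=B(\vc{0})+\sum_jt_jB_j$, where $B_j$ swaps the two components of the $j$th block and annihilates all other summands. On the Hilbert tensor product $\mathcal{E}_S\otimes\mathcal{E}_{S'}$, therefore,
\[
  \E[W(\vc{\alpha})\otimes W'(\vc{\beta})]=\bar{W}\otimes\bar{W}'+\Xi,
  \qquad
  \Xi=\sum_{j,l}\cov(\alpha_j,\beta_l)\,(B_j\otimes B_l')(\Lambda\otimes\Lambda').
\]
The operators $B_j\otimes B_l'$ are isometries of mutually orthogonal subspaces and vanish on their complements. Thus $\norm{\Xi}\le c$.

Expand $\E[PP']$ as an average of $K^2$ terms, using \eqref{eq:P}. The term with indices $k\le k'$ is
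\[
  \bigl\langle\phi\otimes\phi',\;\bigl(I\otimes(\bar{W}')^{k'-k}\bigr)(\bar{W}\otimes\bar{W}'+\Xi)^k(\phi\otimes\phi')\bigr\rangle.
\]
The corresponding term of $\E P\,\E P'$ is obtained by deleting $\Xi$. The two differ by at most $(1+v)^{(k'-k)/2}kc(1+2v)^{k-1}\le Kce^{2Kv}$. The case $k>k'$ is symmetric, so $\abs{\cov(P,P')}\le Kce^{2Kv}$. Finally,
\[
  \cov(T,T')=(\E[PP'])^6-(\E P\,\E P')^6,
\]
and both $\E[PP']$ and $\E P\,\E P'$ are at most $e^{Kv}$ in absolute value.
\end{proof}

To make the covariances in Lemma~\ref{lem:moments} small, we will use the additional samples in the directions in which the marginal errors are largest. The next lemma shows that this inflates no single variance by more than a constant.

\begin{lemma}
\label{lem:matrix}
Let $\lambda>0$. Let $\Sigma$ and $\hat\Sigma$ be positive semidefinite $p\times p$ matrices with diagonal entries at most $1$ and with $\norm{\hat\Sigma-\Sigma}\le\lambda$. Let $A$ be the orthogonal projection onto the span of the eigenvectors of $\hat\Sigma$ with eigenvalue larger than $\lambda$. Then
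\[
  \Sigma_A=(I-A)\Sigma(I-A)+\lambda A
\]
has norm at most $3\lambda$ and diagonal entries at most $7$.
\end{lemma}

\begin{proof}
The norm bound follows from $\norm{(I-A)\hat\Sigma(I-A)}\le\lambda$. Since $\lambda A\preceq A\hat\Sigma A\preceq\hat\Sigma$, we have $\lambda A_{jj}\le1$ and $(A\Sigma A)_{jj}\le(A\hat\Sigma A)_{jj}+\lambda A_{jj}\le2$. It remains to use $(I-A)\Sigma(I-A)\preceq2\Sigma+2A\Sigma A$.
\end{proof}

In the proofs of the two upper bounds, $\vc{u}\in[0,1]^p$ and $H\in\Hc$ are fixed, and
\[
  \theta_j(\vc{x})=u_j-F_j(x_j),\qquad J(\vc{x})=\1\{\vc{\theta}(\vc{x})\ge\vc{0}\}.
\]
Note that $\E J(\vc{X}_1)=C(\vc{u})$ and that $\theta_j(\vc{X}_1)$ is uniform on an interval of length one.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}(a)]
Among the $N$ observations on variable $j$, almost surely $\lceil Nu_j\rceil$ are at most $\hat{F}_j\inv(u_j)$. The number of those at which $F_j$ is at most $u_j$ is binomial with parameters $N$ and $u_j$. The two sets of observations are nested, so their symmetric difference has expected size at most $1+\sqrt{N}/2$. By exchangeability, $X_{i,j}$ belongs to it with probability at most $3/(2\sqrt{N})$. Comparing $\hat{C}_n(\vc{u})$ with $n^{-1}\sum_iJ(\vc{X}_i)$, we get
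\[
  \E\abs{\hat{C}_n(\vc{u})-C(\vc{u})}\le\frac{1}{2\sqrt{n}}+\frac{3p}{2\sqrt{N}}.
\]
The left-hand side is also at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Put $\delta=p/\sqrt{NL}$. If $\delta>1$, a constant estimator will do. If $b$ is bounded by a universal constant, Theorem~\ref{thm:hybrid}(a) applies. We therefore assume that $\delta\le1$ and that $b$ exceeds a sufficiently large universal constant. From $b\le p$ we get $L\le p$, hence $N\ge p^2/L\ge p$ and $m\ge bN/p\ge b$. Thus each of $n$, $m$ and $p$ is at least $b$. Set
\[
  K=\lceil L^5\rceil,\qquad
  \eta=\frac{L}{\sqrt{N}},\qquad
  \lambda=\frac{p}{\sqrt{b}},\qquad
  \tau=\frac{c_0\sqrt{NL}}{K},
\]
where the universal constant $c_0\in(0,1]$ is chosen in Step~4.

\medskip\noindent\emph{Step 1: the estimator.}
Write $\vc{Z}_i=(Z_{i,1},\ldots,Z_{i,p})$. Set aside the first $n'=\lceil n/2\rceil$ vectors $\vc{X}_i$ and the first $\lceil m/2\rceil$ vectors $\vc{Z}_i$. Let $\vc{Y}_1,\vc{Y}_2,\ldots$ denote the remaining $\vc{X}_i$ if $n\ge m$, and the remaining $\vc{Z}_i$ otherwise. These are at least $N/5$ independent, identically distributed vectors with margins $F_1,\ldots,F_p$.

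From the $\vc{Y}_i$, form two pilot samples of size $N_0\asymp N$. Also form $6K$ batches, indexed by $(r,k)\in\{1,\ldots,6\}\times\{1,\ldots,K\}$. Each batch consists of $N'\asymp N/K$ further vectors $\vc{Y}_i$ and $m'\asymp m/K$ of the vectors $\vc{Z}_i$ that were set aside. All these groups are disjoint. This is possible because $b$ is large.

Let $\check{F}_1,\ldots,\check{F}_p$ be the marginal empirical distribution functions of the first pilot sample. Define
\[
  \check\theta_j(\vc{x})=u_j-\check{F}_j(x_j),\qquad
  \xi_j(\vc{x})=\1\{\check\theta_j(\vc{x})\ge0\},\qquad
  S(\vc{x})=\{j:\abs{\check\theta_j(\vc{x})}\le\eta\}.
\]
Let $\hat\Sigma$ be the average of $\vc{\xi}(\vc{Y}_i)\vc{\xi}(\vc{Y}_i)^\top$ over the second pilot sample, and define the projection $A$ from $\hat\Sigma$ and $\lambda$ as in Lemma~\ref{lem:matrix}.

Within a batch, let $\bar{F}_j$ be the marginal empirical distribution functions of the $\vc{Y}_i$. Let $\bar{\vc{\xi}}_Y$ and $\bar{\vc{\xi}}_Z$ be the averages of $\vc{\xi}(\vc{Y}_i)$ and $\vc{\xi}(\vc{Z}_i)$, and put
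\begin{equation}
\label{eq:thetahat}
  \hat\theta_j(\vc{x})=u_j-\bar{F}_j(x_j)+\bigl(A(\bar{\vc{\xi}}_Y-\bar{\vc{\xi}}_Z)\bigr)_j.
\end{equation}
Write $\vc{\alpha}^{r,k}(\vc{x})$ for the vector $(\tau\hat\theta_j(\vc{x}))_{j\in S(\vc{x})}$ computed from batch $(r,k)$.

Put $T(\vc{x})=1$ if $\min_j\check\theta_j(\vc{x})>\eta$, and $T(\vc{x})=0$ if $\min_j\check\theta_j(\vc{x})<-\eta$. In the remaining case, call $\vc{x}$ \emph{undecided} and put
\[
  T(\vc{x})=\prod_{r=1}^6P_{S(\vc{x})}\bigl(\vc{\alpha}^{r,1}(\vc{x}),\ldots,\vc{\alpha}^{r,K}(\vc{x})\bigr).
\]
The estimator $\tilde{C}_n(\vc{u})$ is the point of $[0,1]$ nearest to
\[
  \frac{1}{n'}\sum_{i=1}^{n'}T(\vc{X}_i)\,\1\{\abs{T(\vc{X}_i)}\le b\}.
\]

\medskip\noindent\emph{Step 2: the pilot samples.}
We use the inequality $\PP[\norm{\check{F}_j-F_j}_\infty>s]\le2\exp(-2N_0s^2)$, valid for all $s>0$ \citep{massart:1990}. Let $\Sigma$ be the conditional expectation of $\hat\Sigma$ given the first pilot sample. Let $G$ be the event that
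\[
  \max_j\norm{\check{F}_j-F_j}_\infty\le N^{-1/4}
  \qquad\text{and}\qquad
  \norm{\hat\Sigma-\Sigma}\le\lambda.
\]
Since $\E\norm{\hat\Sigma-\Sigma}_F^2\le p^2/N_0$ and $\max\{b,L\}\le p\le N$,
\begin{equation}
\label{eq:G}
  \PP[G^c]\le2p\,e^{-2N_0/\sqrt{N}}+\frac{p}{\lambda\sqrt{N_0}}
  \lesssim\frac{p}{N}+\sqrt{\frac{b}{N}}\lesssim\delta.
\end{equation}

Call $\vc{x}$ \emph{regular} if $\abs{\check\theta_j(\vc{x})-\theta_j(\vc{x})}\le\max\{\eta,\abs{\theta_j(\vc{x})}/2\}$ for all $j$. The vector $\vc{X}_1$ is independent of the pilot samples, and $N_0\eta^2\asymp L^2$. Hence
\begin{equation}
\label{eq:irregular}
  (b+1)\PP[\vc{X}_1\text{ is not regular}]
  \le2(b+1)p\,e^{-N_0\eta^2}\int_\reals e^{-N_0s^2/4}\,ds\lesssim\delta.
\end{equation}
Let $\vc{x}$ be regular. For $j\notin S(\vc{x})$, the number $\theta_j(\vc{x})$ is nonzero and has the sign of $\check\theta_j(\vc{x})$. For $j\in S(\vc{x})$, we have $\abs{\theta_j(\vc{x})}\le2\eta$. In particular, $T(\vc{x})=J(\vc{x})$ unless $\vc{x}$ is undecided.

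Let $\Uc$ be the set of regular undecided points. It depends only on the first pilot sample. On $\Uc$, the function $J$ is the indicator that $\theta_j(\vc{x})\ge0$ for all $j\in S(\vc{x})$. Viewing $H$ as a measure, we also have
\begin{equation}
\label{eq:U}
  H\{\vc{x}\in\Uc:j\in S(\vc{x})\}\le4\eta,
  \qquad
  H(\Uc)\le4p\eta=4L^{3/2}\delta.
\end{equation}

\medskip\noindent\emph{Step 3: the batch estimators.}
In Steps~3 and~4, we condition on the two pilot samples and assume that $G$ occurs. Conditional moments carry the subscript $*$.

The vectors $\vc{Y}_i$ and $\vc{Z}_i$ have the same margins, so $\E_*\hat\theta_j(\vc{x})=\theta_j(\vc{x})$. Write \eqref{eq:thetahat} as $u_j-V_j-\Delta_j(\vc{x})$, where
\[
  \vc{V}=(I-A)\bar{\vc{\xi}}_Y+A\bar{\vc{\xi}}_Z,\qquad
  \Delta_j(\vc{x})=\bar{F}_j(x_j)-\bar\xi_{Y,j}.
\]
The covariance matrix of $\vc{\xi}(\vc{Y}_i)$ is at most $\Sigma$. That of $\vc{\xi}(\vc{Z}_i)$ is at most $I$, because the components of $\vc{Z}_i$ are independent. Moreover, $N/m\le p/b\le\lambda$, so that $1/m'\lesssim\lambda K/N$. The covariance matrix $\Gamma$ of $\vc{V}$ is thus at most a universal multiple of $(K/N)\Sigma_A$. By Lemma~\ref{lem:matrix},
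\[
  \Gamma_{jj}\lesssim\frac{K}{N},
  \qquad
  \sum_{j,l}\abs{\Gamma_{jl}}\le p\norm{\Gamma}_F\le p\bigl(\norm{\Gamma}\tr\Gamma\bigr)^{1/2}
  \lesssim\frac{K}{N}\,p^2b^{-1/4}.
\]

Let $j\in S(\vc{x})$. By monotonicity of $\check{F}_j$, the indicators $\1(y_j\le x_j)$ and $\xi_j(\vc{y})$ can differ only if $\abs{\check\theta_j(\vc{y})}\le\eta$. On $G$, the set of such $y_j$ has $F_j$-measure at most $2(\eta+N^{-1/4})\lesssim b^{-1/4}$. Therefore $\var_*\Delta_j(\vc{x})\lesssim(K/N)b^{-1/4}$. Put $\gamma_{jl}=\abs{\Gamma_{jl}}+(K/N)b^{-1/8}$. For $j\in S(\vc{x})$ and $l\in S(\vc{x}')$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:batch}
  \var_*\hat\theta_j(\vc{x})\lesssim\frac{K}{N},\qquad
  \bigl|\cov_*\bigl(\hat\theta_j(\vc{x}),\hat\theta_l(\vc{x}')\bigr)\bigr|\lesssim\gamma_{jl},\qquad
  \sum_{j,l}\gamma_{jl}\lesssim\frac{K}{N}\,p^2b^{-1/8}.
\end{equation}

\medskip\noindent\emph{Step 4: bias and variance.}
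For $\vc{x}\in\Uc$ and $j\in S(\vc{x})$,
\[
  \E_*[\tau^2\hat\theta_j(\vc{x})^2]\lesssim\tau^2(\eta^2+K/N)\lesssim c_0^2L/K,
\]
with constants that do not depend on $c_0$. Fix $c_0$ so small that this second moment is at most $v=L/(112K)$. Then $e^{7Kv}=e^{L/16}\lesssim b^{1/16}$. Lemma~\ref{lem:moments} shows that, for $\vc{x},\vc{x}'\in\Uc$,
\begin{equation}
\label{eq:Tmoments}
  \E_*T(\vc{x})^2\lesssim b^{1/16},\qquad
  \abs{\cov_*(T(\vc{x}),T(\vc{x}'))}\lesssim b^{1/16}K\tau^2\sum_{j\in S(\vc{x})}\sum_{l\in S(\vc{x}')}\gamma_{jl}.
\end{equation}

Put $D=(T-J)\1_\Uc$, and let $\bar{D}$ be the average of $D(\vc{X}_1),\ldots,D(\vc{X}_{n'})$. For $\vc{x}\in\Uc$, the vector $\vc{t}=(\tau\theta_j(\vc{x}))_{j\in S(\vc{x})}$ satisfies $K\norm{\vc{t}}_\infty^2\le4K\tau^2\eta^2\le4L^{-2}\le1$. Lemmas~\ref{lem:approx} and~\ref{lem:moments} and the bound \eqref{eq:U} yield
\begin{equation}
\label{eq:bias}
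  \abs{\E_*\bar{D}}\le\int\abs{\E_*D(\vc{x})}\,dH(\vc{x})
  \lesssim p\int_\reals\omega(K\tau s)\,ds+\frac{H(\Uc)}{L^2}\lesssim\delta.
\end{equation}
The vectors $\vc{X}_1,\ldots,\vc{X}_{n'}$ are independent of each other and of the batches. By \eqref{eq:U}, \eqref{eq:batch} and \eqref{eq:Tmoments},
\begin{align}
  \var_*\bar{D}
  &\le\frac{1}{n'}\int\E_*D(\vc{x})^2\,dH(\vc{x})
  +\iint\abs{\cov_*(D(\vc{x}),D(\vc{x}'))}\,dH(\vc{x})\,dH(\vc{x}')\nonumber\\
  &\lesssim\frac{b^{1/16}L^{3/2}\delta}{n}+b^{1/16}K\tau^2\eta^2\sum_{j,l}\gamma_{jl}\nonumber\\
  &\lesssim\frac{b^{1/16}L^{3/2}}{\sqrt{n}}\,\frac{\delta}{\sqrt{n}}+b^{-1/16}L^4\delta^2
  \;\lesssim\;\frac1n+\delta^2.
\label{eq:variance}
\end{align}
The last inequality uses $n\ge b$.

\medskip\noindent\emph{Step 5: conclusion.}
At every point $\vc{x}$,
\[
  \bigl|T\,\1(\abs{T}\le b)-J-D\bigr|\le(b+1)\,\1(\vc{x}\text{ is not regular})+b^{-1}T^2\,\1_\Uc.
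\]
Evaluate this at $\vc{X}_1$. The first term on the right is controlled by \eqref{eq:irregular}. On $G$, the second term has conditional expectation $\lesssim b^{-15/16}L^{3/2}\delta\lesssim\delta$, by \eqref{eq:U} and \eqref{eq:Tmoments}. Also on $G$, the bounds \eqref{eq:bias} and \eqref{eq:variance} give $\E_*\abs{\bar{D}}\lesssim n^{-1/2}+\delta$. The average of $J(\vc{X}_1),\ldots,J(\vc{X}_{n'})$ has mean $C(\vc{u})$ and variance at most $1/n$. Finally, the loss on $G^c$ is at most $1$, and \eqref{eq:G} applies. Altogether, $\E\abs{\tilde{C}_n(\vc{u})-C(\vc{u})}\lesssim n^{-1/2}+\delta$.
\end{proof}

We turn to the lower bounds. Estimators may be assumed to take values in $[0,1]$. The next lemma lets us ignore smoothness when constructing difficult distributions.

\begin{lemma}
\label{lem:smooth}
Let $\hat{c}$ be an estimator with values in $[0,1]$. If $H$ has a Lebesgue density, then the risk $\E\abs{\hat{c}-C(\vc{u}_*)}$ at $H$ is at most the supremum of the risk over $\Hc_0$.
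\end{lemma}

\begin{proof}
Let $H_\sigma$ be the convolution of $H$ with the centred normal distribution with covariance matrix $\sigma^2I$. Denote its margins by $F_{\sigma,j}$ and its copula by $C_\sigma$. The density of $H_\sigma$ is smooth and positive. By dominated convergence, $\partial_jH_\sigma(\vc{x})/F_{\sigma,j}'(x_j)$ is jointly continuous in $x_j\in\reals$ and $x_l\in[-\infty,\infty]$, $l\ne j$. This ratio is $\partial C_\sigma/\partial u_j$ at $(F_{\sigma,1}(x_1),\ldots,F_{\sigma,p}(x_p))$, so $H_\sigma\in\Hc_0$.

As $\sigma\to0$, we have $H_\sigma\to H$ in total variation, and the same then holds for the law of the data. By the Lipschitz property of copulas, $\norm{C_\sigma-C}_\infty\le(p+1)\norm{H_\sigma-H}_\infty\to0$. The risk at $H_\sigma$ thus converges to the risk at $H$.
\end{proof}

The following lemma is the duality argument of \citet{lns:1999} and \citet{cai:low:2011}, applied to a steep ramp.

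\begin{lemma}
\label{lem:priors}
Let $a>0$, let $d\ge1$ be an integer, and let $0<\kappa\le a/(8d)$. Put $f(\vartheta)=\max\{0,\min\{1,1/2+\vartheta/\kappa\}\}$. There are probability measures $\mu_0$ and $\mu_1$ on $[-a,a]$ with equal moments up to order $d$ such that
\[
  \int f\,d\mu_0+\int(1-f)\,d\mu_1\le1/4.
\]
\end{lemma}

\begin{proof}
Let $P$ be a best uniform approximation of $f$ on $[-a,a]$ among the polynomials of degree at most $d$, and let $E_d\le1/2$ be its error. Then $\abs{P-1/2}\le1$ on $[-a,a]$. Bernstein's inequality for polynomials gives $\abs{P'(\vartheta)}\le d/(a^2-\vartheta^2)^{1/2}\le2d/a$ for $\abs{\vartheta}\le a/2$. Hence
\[
  1-2E_d\le P(\kappa/2)-P(-\kappa/2)\le2d\kappa/a\le1/4.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[-a,a]$ of norm one that annihilates these polynomials and satisfies $\int f\,d\nu=E_d$. Its positive and negative parts each have mass $1/2$. Take $\mu_1=2\nu^+$ and $\mu_0=2\nu^-$.
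\end{proof}

In the remaining proofs, $H$ is the law of the sum of a random vector of \emph{labels} in $\{0,1,2,3\}^p$ and an independent uniform vector on $(0,1)^p$. Lemma~\ref{lem:smooth} applies to every such law. The fractional parts of the data are independent of the labels and have a fixed distribution, so total variation distances can be computed from the labels alone. We call the $\vc{X}_i$ rows. We use two standard inequalities \citep[see][Chapter~2]{tsybakov:2009}. For laws $Q$, $Q'$ and real numbers $c$, $c'$,
\begin{align}
\label{eq:twopoint}
  \E_Q\abs{\hat{c}-c}+\E_{Q'}\abs{\hat{c}-c'}&\ge\abs{c-c'}\,\{1-\TV(Q,Q')\},\\
\label{eq:chi2}
  \TV(Q^{\otimes k},Q'^{\otimes k})&\le\tfrac12\bigl[\exp\{k\chi^2(Q',Q)\}-1\bigr]^{1/2},
\end{align}
where $\chi^2(Q',Q)=\int(dQ'/dQ-1)^2\,dQ$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Let the first label be uniform on $\{0,1\}$. Let all other labels be equal to it with probability $w$, and all equal to one minus it otherwise. The margins do not depend on $w$, and $C(\vc{u}_*)=w/2$. For $w=1/2$ and $w=1/2+1/(4\sqrt{n})$, the laws of the data are at distance at most $1/2$, by \eqref{eq:chi2}. By \eqref{eq:twopoint}, the maximal risk is $\gtrsim n^{-1/2}$. This settles the case $p\le3$. It remains to prove the bound $\min\{1,p/\sqrt{NL}\}$ for $p\ge4$.

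\medskip\noindent\emph{Step 1: the model.}
With the convention $\lceil N/0\rceil=\infty$, put
\[
  r=\min\{\lceil N/m\rceil,\lfloor p/4\rfloor\},\qquad q=\lfloor p/(4r)\rfloor.
\]
Then $p/8\le qr\le p/4$, $n+rm\le2N$ and $1\le q\le\max\{1,pm/N\}$. Put
\[
  d=\bigl\lceil\log_2(8\min\{n,q\})\bigr\rceil,\qquad
  a=\frac{1}{20}\sqrt{\frac{d}{N}},\qquad
  \kappa=\min\Bigl\{\frac{a}{8d},\frac{1}{2p}\Bigr\},\qquad
  \eps=2qr\kappa.
\]
We have $d\lesssim L$ and $d\le4n$. Consequently $a\le1/10$, and also $\kappa\le1/8$ and $\eps\le1/4$.

Divide $2qr$ of the variables into $2q$ groups of size $r$, and arrange the groups in $q$ pairs. Call these variables \emph{ordinary}. Call the others, of which there are at least two, \emph{guards}. The parameter consists of a number $\vartheta_g\in[-a,a]$ for each group $g$ and of a choice of one \emph{active} group in each pair. A row is generated as follows.
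\begin{itemize}
\item
For each ordinary variable $j$, with probability $\kappa$ the row has \emph{type $j$}. Variable $j$ then has label $2$, and the other ordinary variables have label $0$. All guards have label $0$ if the group of $j$ is active, and label $3$ otherwise.
\item
With probability $1-\eps$, the row has type \emph{bulk}. A fair coin decides whether the first guard has label $0$ and the other guards label $3$, or the reverse. Independently for each group $g$, and independently of the coin, all variables in $g$ get a common label. It is $3$ with probability $(1/2-\kappa/2+\vartheta_g)/(1-\eps)$, and $1$ otherwise.
\end{itemize}
Each guard has label $0$ with probability $1/2$. An ordinary variable in group $g$, active or not, has the labels $0,1,2,3$ with probabilities
\begin{equation}
\label{eq:labels}
  \eps-\kappa,\qquad
  \tfrac12-\eps+\tfrac{\kappa}{2}-\vartheta_g,\qquad
  \kappa,\qquad
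  \tfrac12-\tfrac{\kappa}{2}+\vartheta_g.
\end{equation}
The guards are all below their medians exactly when the row has type $j$ for some $j$ in an active group $g$. In such a row, the other ordinary variables are below their medians too, and by \eqref{eq:labels} variable $j$ is so with probability $f(\vartheta_g)$. Therefore
\begin{equation}
\label{eq:target}
  C(\vc{u}_*)=r\kappa\sum_{g\text{ active}}f(\vartheta_g).
\end{equation}

\medskip\noindent\emph{Step 2: two priors.}
Take $\mu_0$ and $\mu_1$ from Lemma~\ref{lem:priors}. Under prior $i\in\{0,1\}$, the active groups are chosen by independent fair coins. Given this choice, the $\vartheta_g$ are independent, with law $\mu_i$ for the active groups and $\mu_{1-i}$ for the others. Let $\PP_i$ be the resulting law of the data. We claim that $\TV(\PP_0,\PP_1)\le1/4$.

Call a pair \emph{visited} if some row has type $j$ for a variable $j$ of that pair. At most $\min\{n,q\}$ pairs are visited. Condition on the types of the rows and on the active groups of the visited pairs. This information has the same law under both priors, and it determines the labels of all rows that are not bulk. The remaining labels of the guards are independent of everything else and have a fixed law.

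What is left is, for each group, its common labels in the bulk rows and the $rm$ labels of its additional samples. Let $Q_i$ be the law of these labels when $\vartheta_g$ is drawn from $\mu_i$. Different pairs are conditionally independent. A pair that is not visited has law $(Q_0\otimes Q_1+Q_1\otimes Q_0)/2$ under both priors. A visited pair has law $Q_0\otimes Q_1$ under one prior and $Q_1\otimes Q_0$ under the other. The conditional distance is thus at most $2\min\{n,q\}\TV(Q_0,Q_1)$.

Given $\vartheta_g=\vartheta$, a group contributes at most $n+rm\le2N$ independent labels. By \eqref{eq:labels}, their likelihood ratio with respect to $\vartheta=0$ has the form $\prod_l(1+\vartheta s_l)$, where the $s_l$ are independent and centred under $\vartheta=0$ and satisfy $\abs{s_l}\le4$. Expand the product. The products of the $s_l$ over distinct index sets are orthogonal, and $\mu_0$ and $\mu_1$ have the same moments up to order $d$. By the Cauchy--Schwarz inequality,
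\[
  4\TV(Q_0,Q_1)^2
  \le\sum_{k>d}(2a^k)^2\binom{2N}{k}16^k
  \le4\sum_{k>d}\Bigl(\frac{32eNa^2}{k}\Bigr)^k
  \le4\sum_{k>d}4^{-k}.
\]
Hence $\TV(Q_0,Q_1)\le2^{-d}$, and the claim follows from the choice of $d$.

\medskip\noindent\emph{Step 3: conclusion.}
Put $\Delta=qr\kappa$. By \eqref{eq:target} and Lemma~\ref{lem:priors}, the mean of $C(\vc{u}_*)$ under prior $0$ and the mean of $\Delta-C(\vc{u}_*)\ge0$ under prior $1$ add up to at most $\Delta/4$. Apply \eqref{eq:twopoint} to $\PP_0$ and $\PP_1$, with $c=0$ and $c'=\Delta$. By the triangle inequality, the two Bayes risks of $\hat{c}$ add up to at least $3\Delta/4-\Delta/4$. The maximal risk is therefore at least
\[
  \frac{\Delta}{4}\ge\frac{p}{32}\min\Bigl\{\frac{1}{160\sqrt{Nd}},\frac{1}{2p}\Bigr\}
  \gtrsim\min\Bigl\{1,\frac{p}{\sqrt{NL}}\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}(b)]
Let $R_0$ be the supremum in the statement. By Lemma~\ref{lem:smooth}, it bounds the risk at every $H$ with a density. By Theorem~\ref{thm:minimax}(b), we have $n^{-1/2}\lesssim R_0$. It remains to show that $\min\{1,p/\sqrt{N}\}\lesssim R_0$. Write $\hat{x}_j=\hat{F}_j\inv(1/2)$ and $\hat{c}=\hat{C}_n(\vc{u}_*)$. We first use the last variable to show that a hybrid estimator with small risk must classify individual rows correctly, so that it cannot rely on errors cancelling.

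\medskip\noindent\emph{Step 1: the last variable.}
Let the label of variable $p$ be uniform on $\{0,1\}$, and let $\hat{H}_{n,p}$ be the last margin of $\hat{H}_n$. By Condition~\ref{cond:hybrid}, the number
\[
  \gamma=\frac1n\sum_{i=1}^n\PP[\hat{x}_p<X_{i,p}\le1]=\E\bigl(\hat{H}_{n,p}(1)-\hat{H}_{n,p}(\hat{x}_p)\bigr)_+
\]
depends on $H$ only through $F_p$. Evaluate it at the distribution under which all $p$ labels coincide. There $C(\vc{u}_*)=1/2$. Since $\hat{c}\le\hat{H}_{n,p}(\hat{x}_p)$, we obtain
\[
  \gamma\le\E\abs{\hat{H}_{n,p}(1)-1/2}+\E\abs{\hat{c}-1/2}\lesssim R_0.
\]

\medskip\noindent\emph{Step 2: misclassified rows.}
Fix a law with a density for the first $p-1$ variables. Put
\[
  I_i=\1\{X_{i,j}\le\hat{x}_j\text{ for all }j<p\},\qquad
  J_i=\1\{F_j(X_{i,j})\le1/2\text{ for all }j<p\},
\]
and $\pi=\E J_1\le1/2$. Define the rates of false positives and false negatives,
\[
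  \FP=\frac1n\sum_{i=1}^n\E[I_i(1-J_i)],\qquad
  \FN=\frac1n\sum_{i=1}^n\E[(1-I_i)J_i].
\]
They do not depend on how variable $p$ is joined to the others. We join it in two ways, in both of which its label is uniform on $\{0,1\}$ and the joint law has a density.

First, given the other variables in row $i$, let the label be $0$ with probability $(1-J_i)/\{2(1-\pi)\}$. Then $C(\vc{u}_*)=0$, and
\[
  R_0\ge\E\hat{c}\ge\frac1n\sum_{i=1}^n\E[I_i\,\1(X_{i,p}\le1)]-\gamma\ge\FP/2-\gamma.
\]
Second, let the label be $0$ with probability $J_i+(1-J_i)(1/2-\pi)/(1-\pi)$. Then $C(\vc{u}_*)=\pi$, and
\[
  \pi-R_0\le\E\hat{c}\le\frac1n\sum_{i=1}^n\E I_i=\pi+\FP-\FN.
\]
Together with Step~1, these inequalities give
\begin{equation}
\label{eq:FPFN}
  \FP+\FN\lesssim R_0.
\end{equation}

\medskip\noindent\emph{Step 3: two laws.}
Put $\kappa=\frac14\min\{N^{-1/2},p^{-1}\}$ and $\eps=(p-1)\kappa\le1/4$. We define two laws for the first $p-1$ variables, marked $+$ and $-$. Under both, for each $j<p$, a row has type $j$ with probability $\kappa$; variable $j$ then has label $2$ and the others have label $0$. All labels are $3$ with probability $1/2$ under $+$ and with probability $1/2-\kappa$ under $-$. With the remaining probability, which is at least $1/4$, all labels are $1$. A row of type $j$ has $J_i=1$ under $+$ and $J_i=0$ under $-$. Let
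\[
  a_j^\pm=\frac1n\sum_{i=1}^n\PP_\pm[X_{i,j}\le\hat{x}_j\mid\text{row $i$ has type $j$}].
\]
Given that row $i$ has type $j$, the variable $X_{i,j}$ is uniform on $(2,3)$, and the other $N-1$ observations on variable $j$ form an independent sample from its margin $F_j^\pm$. We have $\chi^2(F_j^-,F_j^+)\le6\kappa^2\le1/(2N)$. By \eqref{eq:chi2} and Condition~\ref{cond:hybrid}, it follows that $\abs{a_j^+-a_j^-}\le1/2$.

Let $\Omega$ be the event that $\hat{x}_j<1$ for some $j<p$. Outside $\Omega$, a row of type $j$ has $I_i=1$ as soon as $X_{i,j}\le\hat{x}_j$. Thus
\[
  \FN_+\ge\kappa\sum_{j<p}(1-a_j^+),\qquad
  \FP_-\ge\kappa\sum_{j<p}a_j^--\PP_-[\Omega].
\]
On $\Omega$, every row whose labels are all $1$ is a false negative. The fraction of such rows has mean at least $1/4$ and variance at most $1/(4n)$. Hence $\FN_-\ge\PP_-[\Omega]/4-1/(2\sqrt{n})$. Combining these bounds with \eqref{eq:FPFN}, we arrive at
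\[
  \frac{(p-1)\kappa}{2}\le\FN_++\FP_-+4\,\FN_-+\frac{2}{\sqrt{n}}\lesssim R_0.
\]
The left-hand side is at least $\min\{1,p/\sqrt{N}\}/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
By the two theorems, the ratio of the risks is of order $\rho_\hyb/\rho$. This is at most $\sqrt{L}\le\sqrt{\log(e+p)}$. For $n=m=p^2$ we have $b=p/2$, so that $\rho_\hyb\asymp1$ and $\rho\asymp(\log p)^{-1/2}$.
\end{proof}

\end{document}
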